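# Monotone bijections, ultramaximal operators and fragmentable dual balls

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Throughout, $E$ is a nonzero real Banach space, $B^*$ is the closed unit ball of $E^*$ with the weak\* topology, and $\widehat x$ is the canonical image of $x\in E$ in $E^{**}$. A multifunction $S\colon E\to 2^{E^*}$ has graph $G(S)$, domain $D(S)$ and range $R(S)$. It is *monotone* if
$$\langle s-t,s^*-t^*\rangle\ge0\quad\text{for all }(s,s^*),(t,t^*)\in G(S),$$
and *maximal monotone* if, in addition, no monotone multifunction has a larger graph. A map $N\colon E^*\to E$ is *monotone* if $\langle Nx^*-Ny^*,x^*-y^*\rangle\ge0$ for all $x^*,y^*$. It is *strictly monotone* if this inequality is strict whenever $x^*\ne y^*$. We reserve the word *operator* for a map $T\colon E\to E^*$ that is single-valued and defined on all of $E$. Operators need not be linear.

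We shall determine the spaces that support an ultramaximal monotone operator, and the spaces that a maximal monotone operator can map bijectively onto their duals. The two classes coincide with a class familiar from differentiability theory.

**Definition 0.1.** Let $S\colon E\to2^{E^*}$ be monotone. For $(v^*,v^{**})\in E^*\times E^{**}$, consider
$$\inf_{(s,s^*)\in G(S)}\langle s^*-v^*,\widehat s-v^{**}\rangle. \tag{0.1.1}$$
We say that $S$ is *of type (NI)* if (0.1.1) is never positive. We say that $S$ is *ultramaximal monotone* if, whenever (0.1.1) is nonnegative, $v^{**}=\widehat w$ for some $w$ with $(w,v^*)\in G(S)$.

An ultramaximal monotone multifunction is maximal monotone and of type (NI). A monotone multifunction with $R(S)=E^*$ is also of type (NI), since we can take $s^*=v^*$. Type (NI) is due to Simons [16]. For maximal monotone multifunctions it is equivalent to Gossez's type (D); see [8].

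Bauschke and Simons [2] introduced ultramaximality for linear maps, and showed that it implies an exact "negative alignment" property. They noted in [2, Remark 3.10] that some spaces, among them the nonreflexive spaces $c_0(\Gamma)$ and $C(\Omega)$, support no continuous linear ultramaximal monotone operator.

Yao [19] extended the theory to multifunctions. He proved that $E$ is reflexive if some proper convex lower semicontinuous function, whose domain has an interior point, has an ultramaximal subdifferential. Saint Raymond [15] had reached the same conclusion when the subdifferential is surjective. Yao asked whether every ultramaximal monotone multifunction whose domain has an interior point forces reflexivity [19, Problem 3.22]. These results suggest the following question.

**Problem 0.2.** Which Banach spaces $E$ support an ultramaximal monotone operator? Which support a maximal monotone bijection of $E$ onto $E^*$?

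The answer uses a notion of Jayne and Rogers [7].

**Definition 0.3.** A topological space $X$ is *fragmentable* if there is a metric $d$ on $X$ such that every nonempty subset of $X$ has nonempty relatively open subsets of arbitrarily small $d$-diameter. No other relation between $d$ and the topology is required.

The ball $B^*$ is fragmentable if $E$ is separable, weakly compactly generated or Asplund. If $B^*$ is fragmentable then $E$ is a weak Asplund space. In particular, $B^*$ is not fragmentable if $E=\ell^\infty$, or if $E=\ell^1(\Gamma)$ with $\Gamma$ uncountable. See [3] and [12] for these facts.

Preiss, Phelps and Namioka [11] proved that a space with a Gâteaux smooth norm is weak Asplund. Ribarska [13] strengthened the conclusion to the fragmentability of $B^*$. The converse is false, since Haydon [6] constructed an Asplund space with no equivalent Gâteaux smooth norm. Our main result shows that the converse becomes true when derivatives of norms are replaced by suitable monotone operators. We write $R(T)^\perp$ for the annihilator of $R(T)$ in $E^{**}$.

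**Theorem 0.4.** *The following conditions are equivalent.*

(a) *$B^*$ is fragmentable.*

(b) *There exists a strictly monotone map $N\colon E^*\to E$. (No continuity is assumed.)*

(c) *There exists a maximal monotone operator that is a bijection of $E$ onto $E^*$.*

(d) *There exists an ultramaximal monotone operator $T\colon E\to E^*$.*

(e) *There exists a maximal monotone operator $T\colon E\to E^*$ of type (NI) such that $R(T)^\perp\subset\widehat E$.*

*If these conditions hold and $0<\theta<1$, then there is an ultramaximal monotone bijection $T\colon E\to E^*$ such that $T^{-1}$ is norm-continuous and strictly monotone, and*
$$\langle x,Tx\rangle\ge\theta\max\{\|x\|,\|Tx\|\}^2\qquad(x\in E). \tag{0.4.1}$$

No renorming is involved in (0.4.1). Thus $c_0$, $\ell^1$, $L^1[0,1]$ and $C[0,1]$ all support monotone bijections that are almost duality maps. In particular, Yao's question has a negative answer even for single-valued bijections. In the other direction, the implication (e)$\Rightarrow$(a) contains Ribarska's theorem, and gives a proof of it that uses no potential function (Corollary 4.3).

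Section 1 contains two tools that are valid in every Banach space. The bijections are constructed in Section 2, and (e)$\Rightarrow$(a) is proved in Section 3. In Section 4 we complete the proof and give some consequences.

We shall need three known results. First, a maximal monotone operator $T$ is locally bounded [10, Theorem 2.28]. It is therefore norm-to-weak\* continuous: if $x_n\to x$, then maximality forces every weak\* cluster point of $(Tx_n)$ to be $Tx$.

Second, if $S$ is maximal monotone, then its Fitzpatrick function
$$\varphi_S(x,x^*):=\sup_{(s,s^*)\in G(S)}\big[\langle s,x^*\rangle+\langle x,s^*\rangle-\langle s,s^*\rangle\big]$$
is proper, convex and lower semicontinuous. It satisfies $\varphi_S(x,x^*)\ge\langle x,x^*\rangle$, with equality on $G(S)$ [4].

The third is the following case of the Attouch–Brézis theorem [1].

**Theorem 0.5.** *Let $f$ and $g$ be proper convex lower semicontinuous functions on a Banach space $F$. Suppose that $f+g\ge0$ and $\operatorname{dom}f-\operatorname{dom}g=F$. Then there exists $z^*\in F^*$ such that $f^*(z^*)+g^*(-z^*)\le0$.*

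## 1. Alignment maps

Our monotone maps will be assembled from the increments of a running maximum. Such increments occur in Skorokhod's reflection problem, and (1.1.1) is a discrete relative of the estimate used for that problem by Tanaka [18].

**Lemma 1.1.** *Let $I$ be a nonempty well-ordered set, let $(u_i)_{i\in I}$ be a family in the closed unit ball of $E$, and let $0\le\theta<1$. For $x^*\in E^*$ and an initial segment $H$ of $I$, put*
$$p(x^*):=\max\Big\{0,\sup_{i\in I}\langle u_i,x^*\rangle\Big\},\qquad p_H(x^*):=\max\Big\{\theta p(x^*),\sup_{i\in H}\langle u_i,x^*\rangle\Big\}.$$
*Let $w_i:=p_{\{j\le i\}}-p_{\{j<i\}}\ge0$.*

(a) *For every $H$, $\sum_{i\in H}w_i=p_H-\theta p$. The formula $Mx^*:=\sum_iw_i(x^*)u_i$ defines a map $M\colon E^*\to E$ such that*
$$\|Mx^*\|\le(1-\theta)p(x^*)\quad\text{and}\quad\langle Mx^*,x^*\rangle\ge\theta(1-\theta)p(x^*)^2.$$

(b) *For all $x^*,y^*\in E^*$,*
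$$2\langle Mx^*-My^*,x^*-y^*\rangle\ge(1-\theta^2)\big(p(x^*)-p(y^*)\big)^2+\sum_i\big(w_i(x^*)-w_i(y^*)\big)^2. \tag{1.1.1}$$

(c) *If $\langle Mx_n^*-Mx^*,x_n^*-x^*\rangle\to0$ then $\|Mx_n^*-Mx^*\|\to0$.*

**Proof.** (a) The first formula follows by transfinite induction. Indeed, if $H\neq\emptyset$ has no largest element, then each side is the supremum of its values on the segments $\{j\le i\}$, $i\in H$. In particular, $\sum_iw_i=(1-\theta)p$. The estimates follow from this and the implication
$$w_i(x^*)>0\quad\Longrightarrow\quad\langle u_i,x^*\rangle=p_{\{j\le i\}}(x^*)\ge\theta p(x^*).$$

(b) Put $a_i:=p_{\{j\le i\}}-\langle u_i,\cdot\rangle$, so that $a_i\ge0$ and $w_ia_i=0$. Put also
$$\Delta:=p(x^*)-p(y^*),\qquad\delta_i:=w_i(x^*)-w_i(y^*),\qquad d_i:=p_{\{j\le i\}}(x^*)-p_{\{j\le i\}}(y^*).$$
Then
$$\delta_i\langle u_i,x^*-y^*\rangle-\delta_id_i=w_i(x^*)a_i(y^*)+w_i(y^*)a_i(x^*)\ge0.$$
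From (a), $d_i=\theta\Delta+\sum_{j\le i}\delta_j$ and $\sum_i\delta_i=(1-\theta)\Delta$. All the sums converge absolutely, and so
$$2\sum_i\delta_id_i=2\theta(1-\theta)\Delta^2+(1-\theta)^2\Delta^2+\sum_i\delta_i^2=(1-\theta^2)\Delta^2+\sum_i\delta_i^2.$$
This gives (1.1.1).

(c) From (1.1.1), $w_i(x_n^*)\to w_i(x^*)$ for each $i$, and $p(x_n^*)\to p(x^*)$. By dominated convergence,
$$\sum_i|w_i(x_n^*)-w_i(x^*)|=(1-\theta)\big(p(x_n^*)-p(x^*)\big)+2\sum_i\big(w_i(x^*)-w_i(x_n^*)\big)^+\to0.$$
Hence $Mx_n^*\to Mx^*$. ▌

**Definition 1.2.** Let $0<\theta<1$. A *$\theta$-alignment map* on $E^*$ is a monotone map $N\colon E^*\to E$ such that
$$\langle Nx^*,x^*\rangle\ge\theta\max\{\|Nx^*\|,\|x^*\|\}^2\qquad(x^*\in E^*) \tag{1.2.1}$$
and, for all $x^*\in E^*$ and all bounded sequences $(x_n^*)$,
$$\langle Nx_n^*-Nx^*,x_n^*-x^*\rangle\to0\quad\Longrightarrow\quad\|Nx_n^*-Nx^*\|\to0. \tag{1.2.2}$$

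It follows from (1.2.1) that $\theta\|x^*\|\le\|Nx^*\|\le\|x^*\|/\theta$. It then follows from (1.2.2) that $N$ is norm-continuous.

**Lemma 1.3.** (a) *For $0<\theta<1$, there is a $\theta$-alignment map $N$ on $E^*$ such that $\|Nx^*\|\le\|x^*\|$ for all $x^*$.*

(b) *If $Q\colon E^*\to E$ is monotone and norm-continuous, then the multifunction $Q^{-1}$ is ultramaximal monotone.*

**Proof.** (a) Apply Lemma 1.1 to a well-ordering of the whole unit ball of $E$. Then $p=\|\cdot\|$, and we can take $N:=M/(1-\theta)$.

(b) Suppose that $\langle t^*-v^*,\widehat{Qt^*}-v^{**}\rangle\ge0$ for all $t^*\in E^*$. Put $t^*=v^*+\varepsilon h^*$, divide by $\varepsilon>0$, and let $\varepsilon\to0$. Since $h^*$ is arbitrary, $v^{**}=\widehat{Qv^*}$. ▌

The next result is a version of Rockafellar's surjectivity theorem [14]. The duality argument is of the kind used in [9], [17] and [19]. The presence of an alignment map is what puts the solution in $E$ rather than $E^{**}$.

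**Theorem 1.4.** *Let $Z$ be a closed subspace of $E$, and let $N\colon Z^*\to Z$ be a $\theta$-alignment map. Let $S\colon E\to2^{E^*}$ be maximal monotone of type (NI), with $D(S)+Z=E$. Let $x\in Z$, $x^*\in E^*$ and $\lambda>0$. Then there exists $(s,s^*)\in G(S)$ such that*
$$s-x=\lambda N\big((x^*-s^*)|_Z\big). \tag{1.4.1}$$

**Proof.** Define $Q\colon E^*\to E$ by $Qt^*:=x+\lambda N((x^*+t^*)|_Z)$. By Lemma 1.3(b), $U:=Q^{-1}$ is ultramaximal monotone.

Let $(a,a^*)\in Z\times E^*$, and write $h^*:=(x^*+t^*)|_Z$. From (1.2.1), there is a constant $C$ such that, for all $t^*$,
$$\langle a,t^*\rangle+\langle Qt^*,a^*\rangle-\langle Qt^*,t^*\rangle\le C(1+\|h^*\|)-\lambda\theta\|h^*\|^2.$$
Thus $\varphi_U$ is finite on $Z\times E^*$.

Put $f:=\varphi_S$ and $g(a,a^*):=\varphi_U(a,-a^*)$. Then $f+g\ge0$. Since $D(S)+Z=E$, we also have $\operatorname{dom}f-\operatorname{dom}g=E\times E^*$. Theorem 0.5 gives $(v^*,v^{**})$ such that
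$$f^*(v^*,v^{**})+g^*(-v^*,-v^{**})\le0.$$
Estimate the first conjugate from below at $(s,s^*)\in G(S)$, and the second at $(Qt^*,-t^*)$. After rearrangement we obtain
$$\langle s^*-v^*,\widehat s-v^{**}\rangle+\langle t^*+v^*,\widehat{Qt^*}-v^{**}\rangle\ge0\qquad\big((s,s^*)\in G(S),\ t^*\in E^*\big). \tag{1.4.2}$$
Since $S$ is of type (NI), the second term is nonnegative for all $t^*$. By the ultramaximality of $U$, $v^{**}=\widehat w$, where $w=Q(-v^*)$. Now put $t^*=-v^*$ in (1.4.2). The maximality of $S$ gives $(w,v^*)\in G(S)$, and this point satisfies (1.4.1). ▌

## 2. The construction of monotone bijections

We treat $C(\Omega)$ first, and then pass to subspaces. Here $\Omega$ is a nonempty compact Hausdorff space, and $C(\Omega)^*$ is the space of signed Radon measures on $\Omega$.

By a *chain* we mean a family of open subsets of $\Omega$ with the following properties. It is well-ordered by inclusion, it contains $\emptyset$ and $\Omega$, and each member with no immediate predecessor is the union of its predecessors. The differences of consecutive members will be called the *pieces* of the chain. They form a partition of $\Omega$.

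The idea of describing a measure by its values on such pieces goes back to Ribarska [12].

**Lemma 2.1.** *Let $\Omega$ be fragmentable. Then there are chains $\mathcal U_1,\mathcal U_2,\dots$ such that the only signed Radon measure vanishing on every member of every $\mathcal U_k$ is zero.*

**Proof.** Let $d$ be a fragmenting metric, and put $\mathcal U_0:=\{\emptyset,\Omega\}$. We obtain $\mathcal U_k$ from $\mathcal U_{k-1}$ by inserting a transfinite sequence between each pair $U\subset U^+$ of consecutive members. Start from $U$, and take unions at limit stages. If we have reached $V\ne U^+$, choose an open set $O$ such that $O\cap(U^+\setminus V)$ is nonempty and has $d$-diameter at most $1/k$, and let the next set be $V\cup(O\cap U^+)$. The pieces of $\mathcal U_k$ then have $d$-diameter at most $1/k$, and they refine those of $\mathcal U_{k-1}$.

Suppose that $\nu$ vanishes on all the members of these chains. Then it vanishes on all their pieces. By transfinite induction, using inner regularity at limit stages, $|\nu|(\Omega)$ is the sum of the $|\nu|$-measures of the pieces of $\mathcal U_k$.

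Let $\varepsilon>0$. For each $k$, choose finitely many pieces of $\mathcal U_k$ and a compact subset of each, so that the union $L_k$ of these compact sets satisfies $|\nu|(\Omega\setminus L_k)<\varepsilon2^{-k}$. Put $L:=\bigcap_kL_k$. Then $|\nu|(\Omega\setminus L)<\varepsilon$, and the pieces of each $\mathcal U_k$ divide $L$ into finitely many compact sets.

Let $f\in C(\Omega)$ and $\|f\|\le1$. The sets
$$\{(a,b)\in L\times L:\ a\text{ and }b\text{ lie in one piece of }\mathcal U_k,\ |f(a)-f(b)|\ge\varepsilon\}$$
are compact and decreasing, and their intersection is empty. So one of them is empty. Consequently, there is a finite linear combination $g$ of indicator functions of pieces such that $|g|\le1$ on $\Omega$ and $|f-g|<\varepsilon$ on $L$. Since $\int g\,d\nu=0$, we have $|\int f\,d\nu|\le\varepsilon\|\nu\|+2\varepsilon$. Hence $\nu=0$. ▌

**Theorem 2.2.** *Let $\Omega$ be fragmentable and $0<\theta<1$. Then there is a strictly monotone $\theta$-alignment map on $C(\Omega)^*$.*

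**Proof.** Let the chains $\mathcal U_k$ be as in Lemma 2.1. Fix $k$, and let $I:=\{f\in C(\Omega):0\le f\le1\}$. For $U\in\mathcal U_k$, let $H(U)$ consist of those $f\in I$ whose support is contained in $U$. Well-order $I$ so that every $H(U)$ is an initial segment. Let $M_k$ be the map obtained from Lemma 1.1 for this family, with the parameter of that lemma equal to $0$. Then $\|M_k\mu\|\le\|\mu\|$, $\langle M_k\mu,\mu\rangle\ge0$, and
$$\sum_{i\in H(U)}w_i(\mu)=\sup_{f\in H(U)}\int f\,d\mu=\mu^+(U).$$
Thus (1.1.1) shows that
$$\langle M_k\mu-M_k\nu,\mu-\nu\rangle=0\quad\Longrightarrow\quad\mu^+(U)=\nu^+(U)\text{ for all }U\in\mathcal U_k. \tag{2.2.1}$$

Put $\tau:=\sqrt\theta$, let $N_0$ be a $\tau$-alignment map as in Lemma 1.3(a), and define
$$N\mu:=\tau N_0\mu+(1-\tau)\sum_{k\ge1}2^{-k-1}\big(M_k\mu-M_k(-\mu)\big).$$
Then $\|N\mu\|\le\|\mu\|$ and $\langle N\mu,\mu\rangle\ge\theta\|\mu\|^2$, which gives (1.2.1). Each of the maps $N_0$, $M_k$ and $\mu\mapsto-M_k(-\mu)$ is monotone and satisfies (1.2.2). The series converges uniformly on bounded sets, so $N$ has the same two properties.

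Finally, suppose that $\langle N\mu-N\nu,\mu-\nu\rangle=0$. Then (2.2.1) applies both to $(\mu,\nu)$ and to $(-\mu,-\nu)$, for every $k$. Hence $\mu-\nu$ vanishes on every member of every $\mathcal U_k$, and so $\mu=\nu$. ▌

**Theorem 2.3.** *Let $E$ be a closed subspace of a Banach space $F$, and let $N$ be a strictly monotone $\theta$-alignment map on $F^*$. Then there is an ultramaximal monotone bijection $T\colon E\to E^*$ whose inverse is a strictly monotone $\theta$-alignment map.*

**Proof.** Let $Y$ be a closed subspace of $F$, and consider the multifunction on $F$ with graph $Y\times Y^\perp$. The infimum (0.1.1) is $0$ if $v^*\in Y^\perp$ and $v^{**}\in Y^{\perp\perp}$, and is $-\infty$ otherwise. So this multifunction is maximal monotone of type (NI). By Theorem 1.4 in the space $F$, with $Z=F$, for all $(x,x^*)\in F\times F^*$ there exist $s\in Y$ and $s^*\in Y^\perp$ such that
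$$s-x=N(x^*-s^*).$$
Taking $Y=\{0\}$, we see that $N$ is surjective. Being strictly monotone, it is a bijection. Taking $Y=E$ and $x=0$, we see that every element of $E^*$ has an extension $\mu\in F^*$ with $N\mu\in E$.

Therefore $Tx:=(N^{-1}x)|_E$ defines a surjection of $E$ onto $E^*$. If $x,y\in E$, $\mu=N^{-1}x$ and $\nu=N^{-1}y$, then
$$\langle x-y,Tx-Ty\rangle=\langle N\mu-N\nu,\mu-\nu\rangle. \tag{2.3.1}$$
Hence $T$ is injective and $T^{-1}$ is strictly monotone. Further,
$$\langle x,Tx\rangle=\langle N\mu,\mu\rangle\ge\theta\max\{\|x\|,\|\mu\|\}^2\ge\theta\max\{\|x\|,\|Tx\|\}^2.$$
This gives (1.2.1) for $T^{-1}$, and also shows that $\|\mu\|\le\|Tx\|/\theta$. So (1.2.2) for $T^{-1}$ follows from (2.3.1) and (1.2.2) for $N$. Finally, $T$ is ultramaximal monotone by Lemma 1.3(b). ▌

## 3. Fragmenting the dual ball

Throughout this section, $T\colon E\to E^*$ is a maximal monotone operator of type (NI) such that $R(T)^\perp\subset\widehat E$. Our aim is to prove that $B^*$ is fragmentable.

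The images under $T$ of small balls need not be small in norm. They do become small in the weak\* sense if the balls shrink to a point of $E$. We shall therefore approximate the elements of $B^*$ by sums of values of $T$, and refine the approximations in such a way that all the arguments of $T$ converge in norm. The need to force such convergence is also central in [11] and [13], where it is met by successive renormings and maximization. Here we use Theorem 1.4, separable reduction and Baire's theorem.

If $Z$ is a subspace of $E$, then $\|y^*\|_Z$ denotes the norm of $y^*|_Z$. If $V$ is an open ball in $E$ of radius $r$, then $K(V)$ denotes the weak\* closed convex hull of $T(V)$. For $0<\varepsilon\le1$, we call $V$ *$\varepsilon$-fine* if
$$r\Big(1+\sup_{v\in V}\|Tv\|\Big)\le\varepsilon^2/64.$$
In this case $r<\varepsilon$ and $K(V)$ is weak\* compact.

**Lemma 3.1.** *Let $Z$ be a closed subspace of $E$ such that $\|Tz\|_Z=\|Tz\|$ for all $z\in Z$.*

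(a) *For every $v\in E$, $\inf_{z\in Z}\|Tv-Tz\|_Z=0$.*

(b) *Let $V$ be an $\varepsilon$-fine ball with center $x\in Z$, and let $y^*\in K(V)$. Then there exists $z\in Z$ such that $\|z-x\|<\varepsilon$ and $\|y^*-Tz\|_Z<\varepsilon$.*

**Proof.** Let $x\in Z$, $r,L\ge0$ and $\lambda>0$. Let $y^*$ belong to the weak\* closed convex hull of
$$\{Tv:\ \|v-x\|\le r,\ \|Tv\|\le L\}.$$
For such $v$ and any $z\in Z$, monotonicity gives
$$\langle z-x,Tv-Tz\rangle\le\langle v-x,Tv-Tz\rangle\le r(L+\|Tz\|).$$
Hence also $\langle z-x,y^*-Tz\rangle\le r(L+\|Tz\|)$.

Apply Theorem 1.4 to $T$ and a $\frac12$-alignment map on $Z^*$. We obtain $z\in Z$ such that, with $e:=\|y^*-Tz\|_Z$,
$$\|z-x\|\le2\lambda e\quad\text{and}\quad\langle z-x,y^*-Tz\rangle\ge\lambda e^2/2.$$
Since $\|Tz\|=\|Tz\|_Z\le L+e$, it follows that
$$\lambda e^2\le2r(e+2L). \tag{3.1.1}$$

For (a), take $x=0$, $r=\|v\|$, $L=\|Tv\|$ and $y^*=Tv$, and let $\lambda\to\infty$. For (b), take $\lambda=1$, let $r$ be the radius of $V$, and let $L=\sup_{v\in V}\|Tv\|$. Then (3.1.1) gives $e\le2r+2\sqrt{rL}<\varepsilon/2$, and so $\|z-x\|<\varepsilon$. ▌

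**Definition 3.2.** Let $D\subset E$ and $C\subset E^*$ be countable $\mathbb Q$-linear subspaces. We call the pair $(D,C)$ *saturated* if the following two conditions hold.

(i) For every $x\in D$, there exists $x^*\in C\cap B^*$ with $\langle x,x^*\rangle=\|x\|$.

(ii) Let $c^*\in C$, $x_1,\dots,x_m\in D$ and $\lambda_1,\dots,\lambda_m,a,r\in\mathbb Q$, with $r>0$. Suppose that some $u$ in the closed unit ball of $E$ satisfies
$$\Big\langle u,\ c^*+\sum_j\lambda_jTz_j\Big\rangle>a\quad\text{for all }z_1,\dots,z_m\in E\text{ with }\|z_j-x_j\|<r.$$
Then some such $u$ belongs to $D$.

**Lemma 3.3.** *Let $(D,C)$ be saturated, and let $Z$ be the closure of $D$. Let $W$ be the set of all finite sums*
$$c^*+\sum_j\lambda_jTz_j\qquad(c^*\in C,\ \lambda_j\in\mathbb Q,\ z_j\in Z).$$
*Then $\|t^*\|_Z=\|t^*\|$ for all $t^*\in W$, and $W|_Z$ is norm dense in $Z^*$.*

**Proof.** Let $t^*=c^*+\sum_j\lambda_jTz_j\in W$, and let $a<\|t^*\|$ be rational. Choose $u$ in the unit ball of $E$ with $\langle u,t^*\rangle>a$. Since $T$ is norm-to-weak\* continuous, there is a rational $r>0$ such that this inequality persists when each $z_j$ is moved by less than $2r$. Choose $x_j\in D$ with $\|x_j-z_j\|<r$. Condition (ii) now gives $\|t^*\|_Z>a$. This proves the first assertion. In particular, Lemma 3.1 applies to $Z$.

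The closure of $W|_Z$ is a linear subspace of $Z^*$. Suppose that $z^{**}\in Z^{**}$ annihilates it, and define $v^{**}\in E^{**}$ by $\langle y^*,v^{**}\rangle:=\langle y^*|_Z,z^{**}\rangle$. By Lemma 3.1(a), $v^{**}\in R(T)^\perp$, and so $v^{**}=\widehat w$ for some $w\in E$. Since $w$ annihilates $Z^\perp$, it belongs to $Z$. Since $w$ also annihilates $C$, condition (i) gives $w=0$. Thus $z^{**}=0$, which proves the second assertion. ▌

We now describe the sets that will be used to fragment $B^*$.

**Definition 3.4.** A *string* is a finite list $\sigma=(c^*;\lambda_1,V_1;\dots;\lambda_m,V_m)$, where $c^*\in E^*$, the $\lambda_j$ are rational, and the $V_j$ are open balls in $E$ with rational radii. We call $c^*$ the *constant* of $\sigma$, and put
$$K(\sigma):=c^*+\sum_j\lambda_jK(V_j).$$
The string is *$\varepsilon$-fine* if every $V_j$ is $\delta$-fine, where $\delta:=\varepsilon/(1+\sum_j|\lambda_j|)$.

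For $n\ge0$, an *$n$-cell* is a list $\Sigma=(\sigma_1,\dots,\sigma_n)$ of $4^{-n}$-fine strings. We put $\rho_{k,n}:=2^{3-k}-2^{-n}$ and
$$K(\Sigma):=\sum_{k=1}^n\big(K(\sigma_k)\cap\rho_{k,n}B^*\big)+4^{-n}B^*.$$
This set is weak\* compact and convex. For the unique $0$-cell it is $B^*$.

An $(n+1)$-cell $\Sigma'=(\sigma_1',\dots,\sigma_{n+1}')$ is a *successor* of $\Sigma$ if, for each $k\le n$, the strings $\sigma_k'$ and $\sigma_k$ have the same constant, length and coefficients, and the centers of corresponding balls are at most $2\cdot4^{-n}$ apart.

The numbers $\rho_{k,n}$ have been chosen so that
$$\rho_{k,n}+4^{-n}\le\rho_{k,n+1}\quad(1\le k\le n)\qquad\text{and}\qquad(n+2)4^{-n}\le\rho_{n+1,n+1}\quad(n\ge0). \tag{3.4.1}$$

**Lemma 3.5.** *Let $\Sigma$ be an $n$-cell and $\emptyset\ne A\subset K(\Sigma)$. Then there exist a successor $\Sigma'$ of $\Sigma$ and a weak\* open set $O$ such that $\emptyset\ne A\cap O\subset K(\Sigma')$.*

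**Proof.** Suppose not. By the separation theorem, for every successor $\Sigma'$ and every weak\* open set $O$ meeting $A$, we can choose $u=u(O,\Sigma')\in E$ such that
$$\sup\langle u,A\cap O\rangle>\sup\langle u,K(\Sigma')\rangle, \tag{3.5.1}$$
with the convention that $\sup\emptyset=-\infty$.

Given $D\subset E$ and $C\subset E^*$, call a cell *admissible* if its centers lie in $D$ and its constants lie in $C$. Call a weak\* open set *admissible* if it is a finite intersection of sets $\{y^*:\langle x,y^*\rangle>a\}$ with $x\in D$ and $a\in\mathbb Q$.

There is a saturated pair $(D,C)$ for which $\Sigma$ is admissible and
$$u(O,\Sigma')\in D\quad\text{whenever $O$ and $\Sigma'$ are admissible and $u(O,\Sigma')$ is defined.} \tag{3.5.2}$$
Indeed, each requirement asks us to add one element on account of finitely many elements already present and finitely many rational numbers. So we can start from the centers and constants of $\Sigma$, add the required elements in countably many rounds, and take the union. Let $Z$ and $W$ be as in Lemma 3.3.

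We claim that
$$y^*\in K(\Sigma)\quad\Longrightarrow\quad y^*|_Z\in K(\Sigma')|_Z\text{ for some admissible successor }\Sigma'. \tag{3.5.3}$$
Write $y^*=\sum_{k\le n}y_k^*+e^*$, where $y_k^*\in K(\sigma_k)$, $\|y_k^*\|\le\rho_{k,n}$ and $\|e^*\|\le4^{-n}$.

Fix $k\le n$, and let $\sigma_k=(c^*;\lambda_1,V_1;\dots;\lambda_m,V_m)$. Then $y_k^*=c^*+\sum_j\lambda_jy_{kj}^*$ with $y_{kj}^*\in K(V_j)$. Apply Lemma 3.1(b) to each $y_{kj}^*$. We obtain points $z_j\in Z$, each within $4^{-n}$ of the center of $V_j$, such that
$$t_k^*:=c^*+\sum_j\lambda_jTz_j\in W\quad\text{satisfies}\quad\|y_k^*-t_k^*\|_Z\le4^{-n}.$$
By Lemma 3.3 and (3.4.1), $\|t_k^*\|=\|t_k^*\|_Z\le\rho_{k,n+1}$.

We now have $\|y^*-\sum_{k\le n}t_k^*\|_Z\le(n+1)4^{-n}$. Since $W|_Z$ is dense in $Z^*$, there exists $t_{n+1}^*\in W$ such that
$$\Big\|y^*-\sum_{k\le n+1}t_k^*\Big\|_Z\le4^{-n-1}. \tag{3.5.4}$$
Again by Lemma 3.3 and (3.4.1), $\|t_{n+1}^*\|\le(n+2)4^{-n}\le\rho_{n+1,n+1}$.

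Since $T$ is locally bounded, every point of $Z$ lies in arbitrarily fine balls with center in $D$ and rational radius. Replace each argument of $T$ in $t_1^*,\dots,t_{n+1}^*$ by a sufficiently fine ball of this kind containing it. This gives $4^{-n-1}$-fine strings $\sigma_k'$ with $t_k^*\in K(\sigma_k')$, and these form an admissible successor $\Sigma'$ of $\Sigma$. From (3.5.4) and the Hahn–Banach theorem, $y^*|_Z\in K(\Sigma')|_Z$. This proves (3.5.3).

Let $\overline A\subset K(\Sigma)$ be the weak\* closure of $A$. By (3.5.3), the weak\* compact set $\overline A|_Z$ is covered by countably many weak\* compact sets $K(\Sigma')|_Z$, with $\Sigma'$ admissible. By Baire's theorem, one of them contains a nonempty relatively open subset of $\overline A|_Z$. Since $\overline A$ is bounded and $D$ is dense in $Z$, there is therefore an admissible set $O$ meeting $\overline A$ such that
$$(\overline A\cap O)|_Z\subset K(\Sigma')|_Z.$$
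The set $O$ also meets $A$, and $u(O,\Sigma')\in Z$ by (3.5.2). This contradicts (3.5.1). ▌

**Theorem 3.6.** *Let $T\colon E\to E^*$ be a maximal monotone operator of type (NI) such that $R(T)^\perp\subset\widehat E$. Then $B^*$ is fragmentable.*

**Proof.** We construct successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$ of $B^*$, and attach to each $P\in\mathcal P_n$ an $n$-cell $\Sigma_P$ with $P\subset K(\Sigma_P)$. Each partition will have the following property:
$$\text{every nonempty subset of $B^*$ has a nonempty relatively open subset lying in one member of }\mathcal P_n. \tag{3.6.1}$$

Let $\mathcal P_0:=\{B^*\}$. Given $P\in\mathcal P_n$, apply Lemma 3.5 transfinitely to the part of $P$ not yet used. This partitions $P$ into sets
$$P_\alpha=\Big(P\setminus\bigcup_{\beta<\alpha}P_\beta\Big)\cap O_\alpha,$$
where $O_\alpha$ is weak\* open and $P_\alpha\subset K(\Sigma_{P_\alpha})$ for a successor $\Sigma_{P_\alpha}$ of $\Sigma_P$. Let $\mathcal P_{n+1}$ consist of all these sets, as $P$ runs through $\mathcal P_n$. If $\emptyset\ne A\subset P$ and $\alpha$ is the first index for which $A$ meets $P_\alpha$, then $A\cap P_\alpha=A\cap O_\alpha$. So (3.6.1) passes from $n$ to $n+1$.

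Define
$$d(y^*,z^*):=\inf\{2^{-n}:\ y^*\text{ and }z^*\text{ lie in one member of }\mathcal P_n\}.$$
This is a pseudometric. In view of (3.6.1), it only remains to prove that it is a metric.

Suppose that $d(y^*,z^*)=0$. Then there are $n$-cells $\Sigma_n=(\sigma_{1,n},\dots,\sigma_{n,n})$, each a successor of the preceding one, such that $y^*,z^*\in K(\Sigma_n)$ for all $n$. Fix $u\in E$ with $\|u\|\le1$, and let $a_{k,n}$ be the diameter of the set of real numbers
$$\big\langle u,\ K(\sigma_{k,n})\cap\rho_{k,n}B^*\big\rangle.$$
Then $a_{k,n}\le2^{4-k}$.

For fixed $k$, the strings $\sigma_{k,n}$, $n\ge k$, have the same constant, length and coefficients. For each $j$, the centers of their $j$th balls form a Cauchy sequence, and the radii tend to zero. Since $E$ is complete and $T$ is norm-to-weak\* continuous, it follows that $a_{k,n}\to0$ as $n\to\infty$. By dominated convergence,
$$|\langle u,y^*-z^*\rangle|\le\sum_{k\le n}a_{k,n}+2\cdot4^{-n}\to0.$$
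Hence $y^*=z^*$. ▌

## 4. The main theorem and its consequences

One more lemma is needed, to deal with the absence of continuity in Theorem 0.4(b).

**Lemma 4.1.** *Suppose that there is a strictly monotone map $N\colon E^*\to E$. Then there is a surjective maximal monotone operator $T\colon E\to E^*$.*

**Proof.** Let $N_0$ be an alignment map on $E^*$, and put $Qy^*:=Ny^*-N_0(-y^*)$. Then $Q$ is strictly monotone. Let $G$ be the set of all $(x,x^*)\in E\times E^*$ such that
$$\langle Qy^*-x,y^*-x^*\rangle\ge0\quad\text{for all }y^*\in E^*. \tag{4.1.1}$$
It contains every pair $(Qy^*,y^*)$.

Let $(x,x^*),(z,z^*)\in G$. Adding the two inequalities (4.1.1) for $y^*=(x^*+z^*)/2$ gives $\langle x-z,x^*-z^*\rangle\ge0$. So $G$ is monotone. It is then maximal monotone, by its definition.

Suppose that $x=z$ and $x^*\ne z^*$. The two inequalities now give $\langle Qy^*-x,z^*-x^*\rangle=0$ for all $y^*$ in the open segment from $x^*$ to $z^*$. This contradicts the strict monotonicity of $Q$. So $G$ is the graph of a single-valued map onto $E^*$.

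It remains to show that its domain is $E$. Let $S$ be a maximal monotone extension of the multifunction $N^{-1}$. Since $R(S)=E^*$, $S$ is of type (NI). Given $x\in E$, Theorem 1.4 provides $(s,s^*)\in G(S)$ with $x=s-N_0(-s^*)$. Then, for all $y^*\in E^*$,
$$\langle Qy^*-x,y^*-s^*\rangle=\langle Ny^*-s,y^*-s^*\rangle+\langle N_0(-s^*)-N_0(-y^*),y^*-s^*\rangle\ge0.$$
Thus $(x,s^*)\in G$. ▌

**Proof of Theorem 0.4.** Suppose that (a) holds. The space $E$ embeds isometrically in $C(B^*)$. Theorems 2.2 and 2.3 therefore give a bijection $T$ with all the properties listed at the end of Theorem 0.4. In particular, (b), (c) and (d) hold.

A surjective monotone operator is of type (NI) and has $R(T)^\perp=\{0\}$. So (c) implies (e) and, by Lemma 4.1, (b) implies (e).

Let $T$ be as in (d). Then $T$ is maximal monotone of type (NI). If $v^{**}\in R(T)^\perp$ then
$$\langle Ts-T0,\widehat s-v^{**}\rangle=\langle s,Ts-T0\rangle\ge0\qquad(s\in E),$$
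and so $v^{**}\in\widehat E$. Thus (d) implies (e).

Finally, (e) implies (a) by Theorem 3.6. ▌

Our first corollary should be compared with the linear obstruction in [2, Remark 3.10].

**Corollary 4.2.** *Let $\Omega$ be a nonempty compact Hausdorff space. Then $C(\Omega)$ supports an ultramaximal monotone operator if, and only if, $\Omega$ is fragmentable.*

**Proof.** Sufficiency follows from Theorems 2.2 and 2.3. Necessity follows from Theorem 0.4, because the Dirac measures form a copy of $\Omega$ in the dual ball, and subspaces of fragmentable spaces are fragmentable. ▌

**Corollary 4.3.** *Let $f\colon E\to\mathbb R$ be continuous, convex and Gâteaux differentiable. Suppose that the derivatives $f'(x)$, $x\in E$, span a norm dense subspace of $E^*$. Then $B^*$ is fragmentable, and there is a maximal monotone bijection of $E$ onto $E^*$.*

**Proof.** The subdifferential of a proper convex lower semicontinuous function is maximal monotone of type (NI), by a theorem of Gossez [5] (see also [19, Fact 2.8]). So $T=f'$ satisfies Theorem 0.4(e). ▌

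If the norm is Gâteaux smooth, then $f=\frac12\|\cdot\|^2$ satisfies these hypotheses, by the Bishop–Phelps theorem. We thus recover the theorem of [13], and hence the weak Asplund property established in [11].

We finish by returning to negative alignment. In a suitably renormed reflexive space, the resolvent equation associated with the duality map has exactly one solution. The following result identifies the spaces in which an alignment map can play the same role.

**Corollary 4.4.** (a) *Let $B^*$ be fragmentable and $0<\theta<1$. Then there is a monotone bijection $T\colon E\to E^*$ satisfying (0.4.1) with the following property. For every maximal monotone $S\colon E\to2^{E^*}$ of type (NI) and every $(x,x^*)\in E\times E^*$, there is exactly one $(s,s^*)\in G(S)$ such that*
$$x^*-s^*=T(s-x). \tag{4.4.1}$$
*As functions of $(x,x^*)$, the point $s$ is norm-continuous and $s^*$ is norm-to-weak\* continuous. If $(x,x^*)\notin G(S)$, then $s\ne x$, $s^*\ne x^*$ and*
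$$\langle s-x,s^*-x^*\rangle\le-\theta\|s-x\|\|s^*-x^*\|.$$

(b) *Conversely, suppose that for some alignment map $N$ on $E^*$ the equation $s-x=N(x^*-s^*)$ has at most one solution $(s,s^*)\in G(S)$, for every such $S$ and every $(x,x^*)$. Then $B^*$ is fragmentable.*

**Proof.** (a) Take $T$ from Theorems 2.2 and 2.3, and put $N:=T^{-1}$. Existence in (4.4.1) follows from Theorem 1.4. Uniqueness follows from the monotonicity of $S$ and the strict monotonicity of $N$. The last assertion follows from (0.4.1).

For continuity, let $(x_n,x_n^*)\to(x,x^*)$, and let $(s_n,s_n^*)$ be the corresponding solutions. Put $y_n^*:=x_n^*-s_n^*$ and $y^*:=x^*-s^*$. The monotonicity of $S$ gives
$$\langle Ny_n^*-Ny^*,y_n^*-y^*\rangle\le\langle x_n-x,s_n^*-s^*\rangle+\langle Ny_n^*-Ny^*,x_n^*-x^*\rangle.$$
By (1.2.1), the left side is at least $\theta\|y_n^*\|^2-O(1+\|y_n^*\|)$, while the right side is $o(1+\|y_n^*\|)$. So $(y_n^*)$ is bounded and the left side tends to zero. By (1.2.2), $Ny_n^*\to Ny^*$. Hence $s_n\to s$ in norm, and $y_n^*=T(Ny_n^*)\to y^*$ in the weak\* topology.

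(b) Take $G(S)=\{0\}\times E^*$. Theorem 1.4 and the hypothesis show that $N$ is a bijection. By Lemma 1.3(b), $N^{-1}$ satisfies Theorem 0.4(d). ▌

**Remark 4.5.** Single-valuedness cannot be omitted from Theorem 0.4(d). By Lemma 1.3 and Theorem 1.4, the inverse of an alignment map is an ultramaximal monotone multifunction with domain $E$, whatever the space $E$. The condition on $R(T)^\perp$ cannot be omitted from Theorem 0.4(e), as the operator $T=0$ shows. Finally, our operators are defined on all of $E$. Theorem 0.4 makes no assertion about ultramaximal linear maps defined only on a proper subspace, such as the differentiation maps studied in [2].

## References

[1] H. Attouch and H. Brézis, *Duality for the sum of convex functions in general Banach spaces*, in *Aspects of Mathematics and its Applications*, North-Holland, 1986, 125–133.

[2] H. H. Bauschke and S. Simons, *Stronger maximal monotonicity properties of linear operators*, Bull. Austral. Math. Soc. **60** (1999), 163–174.

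[3] M. Fabian, *Gâteaux Differentiability of Convex Functions and Topology: Weak Asplund Spaces*, Wiley, 1997.

[4] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (1988), 59–65.

[5] J.-P. Gossez, *Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs*, J. Math. Anal. Appl. **34** (1971), 371–395.

[6] R. Haydon, *A counterexample to several questions about scattered compact spaces*, Bull. London Math. Soc. **22** (1990), 261–268.

[7] J. E. Jayne and C. A. Rogers, *Borel selectors for upper semi-continuous set-valued maps*, Acta Math. **155** (1985), 41–79.

[8] M. Marques Alves and B. F. Svaiter, *On Gossez type (D) maximal monotone operators*, J. Convex Anal. **17** (2010), 1077–1088.

[9] M. Marques Alves and B. F. Svaiter, *On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces*, arXiv:0805.4609.

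[10] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, second edition, Lecture Notes in Mathematics **1364**, Springer, 1993.

[11] D. Preiss, R. R. Phelps and I. Namioka, *Smooth Banach spaces, weak Asplund spaces and monotone or usco mappings*, Israel J. Math. **72** (1990), 257–279.

[12] N. K. Ribarska, *Internal characterization of fragmentable spaces*, Mathematika **34** (1987), 243–257.

[13] N. K. Ribarska, *The dual of a Gâteaux smooth Banach space is weak star fragmentable*, Proc. Amer. Math. Soc. **114** (1992), 1003–1008.

[14] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[15] J. Saint Raymond, *Weak compactness and variational characterization of the convexity*, Mediterr. J. Math. **10** (2013), 927–940.

[16] S. Simons, *The range of a monotone operator*, J. Math. Anal. Appl. **199** (1996), 176–201.

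[17] S. Simons, *Faces of quasidensity*, arXiv:2407.00479.

[18] H. Tanaka, *Stochastic differential equations with reflecting boundary condition in convex regions*, Hiroshima Math. J. **9** (1979), 163–177.

[19] L. Yao, *Characterizations of ultramaximally monotone operators*, arXiv:1401.7428.
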